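\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\eqtri}{\triangleq}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Rsum}{R_{\mathrm{sum}}^{\varepsilon}}

\title{On the Uncomputability of Variable-Length Slepian--Wolf Rates for Markov Sources When Errors Are Allowed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
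\maketitle

\begin{abstract}
We study variable-length coding of correlated sources by separate encoders without shared randomness, when the decoder may err with probability $\varepsilon$. If the cost is the exponential moment of the codeword length, the optimal rates of a finite mixture of ergodic sources are determined by its entropy rates. If the cost is the average length, we show that they cannot be computed. For two encoders and an ergodic source with joint entropy rate $H$, the optimal sum rate lies between $(1-\varepsilon)H$ and $\sqrt{1-\varepsilon}\,H$. For each fixed $\varepsilon\in(0,1)$, no algorithm guarantees a better approximation ratio than these bounds. This holds even for irreducible aperiodic finite Markov chains whose two marginals are i.i.d.\ and uniform. We also prove that it is undecidable whether a given open line segment contains an achievable rate vector. This holds for i.i.d.\ sources when $\varepsilon$ and the number of encoders are part of the input, and for finite mixtures of i.i.d.\ sources with two encoders and any fixed rational $\varepsilon\in(0,1)$.
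\end{abstract}

\section{Introduction}
Koga and Yamamoto \cite{KY} determined the optimal average codeword length of a variable-length code whose error probability may be as large as $\varepsilon$. For an ergodic source with entropy rate $H$, the optimal rate is $(1-\varepsilon)H$: the encoder gives up with probability $\varepsilon$, and then sends almost nothing. Kuzuoka \cite{Kuzuoka} replaced the average length with Campbell's exponential moment \cite{Campbell}. He characterized the optimum by the smooth R\'enyi entropy and evaluated it for mixtures of i.i.d.\ sources.

Under either criterion, the optimal rate of such a source is an elementary function of $\varepsilon$ and of entropy rates. The fixed-length rate region of Slepian and Wolf \cite{SW,Cover} for separate encoders is equally explicit. This suggests the following question.

\smallskip\noindent
\emph{Can the optimal rates of variable-length coding allowing errors still be computed when the source is divided among separate encoders?}
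\smallskip

For the exponential moment they can. We show that for the average length they cannot, even approximately. Separate encoders save the most when they give up on the same occasions, and no algorithm can tell how well they are able to arrange this.

\subsection{Contributions}
Our main result concerns two encoders and a fixed $\varepsilon\in(0,1)$. Each encoder observes an i.i.d.\ uniform sequence, and the two sequences jointly form an irreducible aperiodic Markov chain. The fixed-length region of such a source has a single-letter expression. The optimal variable-length sum rate is at least $(1-\varepsilon)H$, and it is at most $\sqrt{1-\varepsilon}\,H$ because the encoders may give up independently. Theorem~\ref{thm:markov} shows that no algorithm can separate sources that meet the lower bound from sources that nearly meet the upper bound. It rests on Theorem~\ref{thm:agree}, by which approximate non-interactive agreement is undecidable for these sources.

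We then remove the memory. For i.i.d.\ sources with an unrestricted number of encoders and with $\varepsilon$ given as input, it is undecidable whether the rate region meets a given open segment (Theorem~\ref{thm:iid}). For finite mixtures of i.i.d.\ sources, the class evaluated in \cite{Kuzuoka}, the same holds with two encoders and any fixed rational $\varepsilon\in(0,1)$ (Theorem~\ref{thm:mix}). These two theorems concern exact comparisons and do not rule out approximation.

\subsection{Related Work}
Single-encoder coding allowing errors was refined by Kostina, Polyanskiy, and Verd\'u \cite{KPV}. Side information was treated by Kuzuoka and Watanabe \cite{KW} for the average length, and by Sakai and Tan \cite{ST} for the exponential moment. In these works one terminal chooses the length, so no coordination is needed. Kimura and Uyematsu \cite{KU} considered two encoders and mixed sources, with vanishing error and a link between the encoders.

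Coordination without communication goes back to Witsenhausen \cite{Wit}. For i.i.d.\ pairs, its approximate version is decidable by the results of Ghazi, Kamath, and Sudan \cite{GKS} and De, Mossel, and Neeman \cite{DMN}. Wang \cite{Wang} recently obtained polynomial sample bounds for each fixed source. Theorem~\ref{thm:agree} shows that decidability fails for Markov pairs.

Undecidability is known for network coding and information inequalities \cite{Li,KuY}; see \cite{LiFO} for its bearing on single-letter characterizations. The closest precedent for Theorem~\ref{thm:markov} is due to Elkouss and P\'erez-Garc\'ia \cite{EP}, who used probabilistic automata to show that the capacity of finite-state channels is uncomputable. There the sender chooses the word that the automaton reads. In our problem nobody chooses it. Nor can the source simply show a random word to both encoders, since that would give them common randomness.

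We borrow several tools. The amplification in Lemma~\ref{lem:pfa} follows Gimbert and Oualhadj \cite{GO}. Our covariance bound is a simple instance of the low-revealment method \cite{SS}, and we hide states by the inner product, as in \cite{CG}. The encoding of group relations by triples in Lemma~\ref{lem:coord} follows the use of Dowling geometries by K\"uhne and Yashfe \cite{KuY}.

\subsection{Paper Organization}
Section~\ref{sec:def} defines the coding problem, and Section~\ref{sec:gen} reduces it to a problem of coordination. Section~\ref{sec:markov} treats Markov sources, and Section~\ref{sec:iid} treats memoryless sources and their mixtures. Section~\ref{sec:conc} lists what remains open. The proofs are collected in the appendices.

\section{Sources and Codes}\label{sec:def}
Alphabets are finite and logarithms are to base $2$. A \emph{source} $(X_1,\dots,X_k)$ is a finite mixture of stationary ergodic processes, and $\Theta$ denotes the random index of the component. The Slepian--Wolf region of component $\theta$ is
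\begin{align}
\cS_\theta\eqtri\Bigl\{r\in[0,\infty)^k:\ \sum_{i\in S}r_i\geq H_\theta(X_S|X_{S^c})\ \text{ for all }S\subseteq\{1,\dots,k\}\Bigr\},
\end{align}
where $H_\theta$ denotes an entropy rate. We write $\cS$ if there is only one component.

In a code of blocklength $n$, encoder $i$ maps $X_i^n$ and a private random seed to a word of a binary prefix code. The seeds are independent of one another and of the source. Let $\ell_i$ be the length of the word. The decoder receives all $k$ words and estimates $(X_1^n,\dots,X_k^n)$.

A vector $R$ is \emph{$\varepsilon$-achievable} if there is a sequence of codes whose error probabilities have limit superior at most $\varepsilon$, and
\begin{align}
\limsup_{n\to\infty}\frac1n\Ex[\ell_i]\leq R_i,\qquad i=1,\dots,k.\label{eq:avg}
\end{align}
The set of these vectors is denoted by $\cR^\varepsilon$. For $\lambda>0$, the region $\cR^\varepsilon_\lambda$ is defined in the same way, with $\Ex[\ell_i]$ in \eqref{eq:avg} replaced by $\lambda^{-1}\log\Ex[2^{\lambda\ell_i}]$.

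A source given to an algorithm is described by rational probabilities. An algorithm \emph{separates} two cases if it halts and names the correct case on every input that belongs to one of them.

\section{General Formula}\label{sec:gen}
A \emph{rate rule} is a tuple $f=(f_1,\dots,f_k)$ in which, for some $n\geq1$, each $f_i$ is a non-negative function of $X_i^n$ and the $i$th seed. The rule \emph{succeeds} if $f\in\cS_\Theta$. Let
\begin{align}
P^*(R)\eqtri\sup\bigl\{\Pr\{f\in\cS_\Theta\}:\ \Ex[f_i]\leq R_i\text{ for all }i\bigr\}.
\end{align}
The following formula is a standard consequence of random binning and the asymptotic equipartition property. We use it as a tool, and prove it in Appendix~\ref{app:gen}.

\begin{proposition}\label{prop:gen}
Let $\varepsilon\in[0,1)$ and $\lambda>0$, and let all coordinates of $R$ be positive. Then
\begin{align}
R\in\cR^\varepsilon&\iff P^*(R)\geq1-\varepsilon,\label{eq:gen1}\\
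R\in\cR^\varepsilon_\lambda&\iff\Pr\{R\in\cS_\Theta\}\geq1-\varepsilon.\label{eq:gen2}
\end{align}
\end{proposition}

\begin{remark}
For $k=1$ and a mixture of i.i.d.\ sources, \eqref{eq:gen2} recovers Corollary~1 of \cite{Kuzuoka}. Under the exponential moment an encoder gains no rate by giving up, so constant rules are optimal.
\end{remark}

\section{Markov Sources}\label{sec:markov}
Let $(X,Y)$ be an ergodic source for two encoders, with joint entropy rate $H$. Let $\Rsum$ be the infimum of $R_1+R_2$ over $\cR^\varepsilon$. Then
\begin{align}
(1-\varepsilon)H\leq\Rsum\leq\sqrt{1-\varepsilon}\,H.\label{eq:trivial}
\end{align}
The lower bound holds because success requires $f_1+f_2\geq H$. For the upper bound, fix $r\in\cS$ with $r_1+r_2=H$. Let each encoder $i$ independently use the rate $r_i$ with probability $\sqrt{1-\varepsilon}$, and the rate $0$ otherwise.

A \emph{uniform Markov pair} on $\cX$ is a stationary, irreducible, aperiodic Markov chain $(X_t,Y_t)$ on a subset of $\cX\times\cX$ such that each of $(X_t)$ and $(Y_t)$ is i.i.d.\ and uniform on $\cX$. For such a pair,
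\begin{align}
H=H(X_2,Y_2|X_1,Y_1),\qquad H(X|Y)=H(Y|X)=H-\log|\cX|.
\end{align}
Thus $\cS$ and both bounds in \eqref{eq:trivial} are explicit functions of the transition matrix. Our main theorem says that \eqref{eq:trivial} is the best that an algorithm can guarantee.

\begin{theorem}\label{thm:markov}
Fix $\varepsilon\in(0,1)$ and $0<\delta<\sqrt{1-\varepsilon}-(1-\varepsilon)$. There is an alphabet $\cX$ such that no algorithm separates the following cases for uniform Markov pairs on $\cX$:
\begin{enumerate}
\item[(a)] $\cR^\varepsilon=(1-\varepsilon)\cS$, and so $\Rsum=(1-\varepsilon)H$;
\item[(b)] $\Rsum\geq(\sqrt{1-\varepsilon}-\delta)H$.
\end{enumerate}
\end{theorem}

Since $H$ is computable, taking $\delta$ small gives the following.

\begin{corollary}
Fix $\varepsilon\in(0,1)$ and $1<\kappa<(1-\varepsilon)^{-1/2}$. There is an alphabet on which no algorithm computes, for every uniform Markov pair, a rational $r$ with $r\leq\Rsum\leq\kappa r$.
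\end{corollary}

Theorem~\ref{thm:markov} is derived from a statement that does not involve coding. Call $A$ an \emph{$X$-event} if it is determined by $X^n$, for some $n$, and the first seed. Define \emph{$Y$-events} likewise with the second seed.

\begin{theorem}\label{thm:agree}
Fix $\eta\in(0,1/4)$. There is an alphabet $\cX$ such that no algorithm separates the following cases for uniform Markov pairs on $\cX$ with $H(X|Y)\geq(1-\eta)H/2$:
\begin{enumerate}
\item[(a)] for all $z\in(0,1)$ and $\gamma>0$, there are an $X$-event $A$ and a $Y$-event $B$ with $\Pr(A)=\Pr(B)\leq z$ and $\Pr(A\cap B)\geq z-\gamma$;
\item[(b)] $|\Pr(A\cap B)-\Pr(A)\Pr(B)|\leq\eta$ for every $X$-event $A$ and $Y$-event $B$.
\end{enumerate}
\end{theorem}

The idea is to cut one sequence into blocks and copy some of them into the other sequence. A probabilistic automaton determines the chance that a block is copied. If some block, however rare, is nearly always copied, the encoders can coordinate by watching for it. If every block is seldom copied, they can hardly coordinate at all. Theorems~\ref{thm:agree} and \ref{thm:markov} are proved in Appendices~\ref{app:agree} and \ref{app:markov}, respectively.

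\begin{remark}
The events constructed in case (a) do not use the seeds. Hence Theorem~\ref{thm:markov} also holds for deterministic encoders.
\end{remark}

\section{Memoryless Sources and Their Mixtures}\label{sec:iid}
The \emph{segment problem} is the following: given a source, a rational $\varepsilon\in(0,1)$, and two rational rate vectors, decide whether the open segment between the two vectors meets $\cR^\varepsilon$.

\begin{theorem}\label{thm:iid}
The segment problem is undecidable for i.i.d.\ sources, when $\varepsilon$ and the number of encoders are part of the input.
\end{theorem}

\begin{theorem}\label{thm:mix}
For every fixed rational $\varepsilon\in(0,1)$, the segment problem is undecidable for two encoders and finite mixtures of i.i.d.\ sources.
\end{theorem}

In both proofs the rate constraints force an encoder to choose between two lengths, so that its length acts as a Boolean variable. A random test is then applied to these variables. In Theorem~\ref{thm:mix} the mixture chooses the test. In Theorem~\ref{thm:iid} it is chosen by extra encoders that can afford to transmit only rarely. Appendix~\ref{app:coord} gives the underlying undecidable problem, and Appendices~\ref{app:iid} and \ref{app:mix} give the two reductions.

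\begin{remark}
In both theorems the alphabets grow with the instance. The instances used for Theorem~\ref{thm:iid} have $\varepsilon$ close to $1$.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}
With separate encoders, the two usual length criteria behave very differently once errors are allowed. For a uniform Markov pair and any $\lambda>0$, the region $\cR_\lambda^\varepsilon$ is the Slepian--Wolf region. The average length is the limiting criterion as $\lambda\downarrow0$, and for $\varepsilon\in(0,1)$ its region cannot be approximated by any algorithm.

Our Markov chains have forbidden transitions, and we do not know whether the region is computable when all transitions on $\cX\times\cX$ have positive probability. We have also not exhibited a single source whose optimal sum rate is a noncomputable number. Finally, our reductions leave open whether the segment problem is undecidable for two encoders and one i.i.d.\ source.

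\appendices
\section{Proof of Proposition \ref{prop:gen}}\label{app:gen}
\begin{proof}[Direct Part]
Fix a rule $f$ and $\delta>0$. Truncate each $f_i$ at $\sum_j\log|\cX_j|$, where $\cX_j$ is the alphabet of encoder $j$, and round it up to a multiple of $\delta$. This does not reduce the probability of success, and $f$ now takes finitely many values.

For a large blocklength $n$, encoder $i$ computes $f_i$ from its first letters. It announces $f_i$ in a header of fixed length, and then sends a random bin index of $X_i^n$ with $\lceil n(f_i+\delta)\rceil$ bits. If the announced vector is $r$, the decoder looks in the bins for a unique tuple that is typical for some $\theta$ with $r\in\cS_\theta$.

For each fixed $r$, the probability that $r\in\cS_\Theta$ and that this procedure fails at the rates $r$ tends to zero \cite{Cover}. By a union bound over $r$, some choice of bins has error probability at most $\Pr\{f\notin\cS_\Theta\}+o(1)$. The rates exceed the means of the original rule by at most $2\delta+o(1)$. A diagonal argument gives the direct part of \eqref{eq:gen1}. The constant rule $f=R$ gives that of \eqref{eq:gen2}.
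\end{proof}

\begin{proof}[Converse Part]
Fix $\theta$, $S$, and $\delta>0$, and put $h=H_\theta(X_S|X_{S^c})$. Given the seeds and $x_{S^c}^n$, at most $(L+1)^k2^L$ sequences $x_S^n$ are decoded correctly with $\sum_{i\in S}\ell_i\leq L$. Under component $\theta$, the Shannon--McMillan theorem gives $P_\theta(X_S^n|X_{S^c}^n)\leq2^{-n(h-\delta/2)}$ with probability tending to one. Hence the probability of correct decoding with $\sum_{i\in S}\ell_i\leq n(h-\delta)$ tends to zero. The rule $f_i=\ell_i/n+\delta$ therefore succeeds with probability at least $1-\varepsilon-o(1)$.

If $R\in\cR^\varepsilon$, then $\Ex[f_i]\leq R_i+2\delta$ for large $n$. Let each encoder independently replace $f_i$ by $0$ with probability $2\delta/(R_i+2\delta)$. Letting $\delta\downarrow0$ gives $P^*(R)\geq1-\varepsilon$.

If $R\in\cR^\varepsilon_\lambda$, Markov's inequality gives $\ell_i/n\leq R_i+\delta$ with probability tending to one. Thus $(R_i+2\delta)_i\in\cS_\Theta$ with probability at least $1-\varepsilon$. The regions $\cS_\theta$ are closed, so we may let $\delta\downarrow0$.
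\end{proof}

\section{Proof of Theorem \ref{thm:agree}}\label{app:agree}
\subsection{A Lemma on Automata}
An \emph{automaton} over an alphabet $\Sigma$ has finitely many states, an initial state $u_0$, a rational stochastic matrix for each letter, and a rational acceptance probability for each state. Let $\acc(w)$ be the probability of acceptance after reading the word $w$. A random initial state can be simulated by adding one state.

Blondel and Canterini \cite{BC} proved the following. For automata over two letters with a certain fixed number of states, and rational $\xi\in[0,1]$, it is undecidable whether $\acc(w)>\xi$ for some $w$.

\begin{lemma}\label{lem:pfa}
Let $J\geq2$ be a power of two. For automata over four letters with a number of states depending only on $J$, no algorithm separates the cases
\begin{align}
\text{(i)}\ \ \limsup_{|w|\to\infty}\acc(w)=1,\qquad\text{(ii)}\ \ \acc(w)\leq1/J\ \text{ for all }w.
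\end{align}
\end{lemma}

\begin{IEEEproof}
Take an instance of the problem of \cite{BC}. Replacing each acceptance probability $x$ by $(x+1-\xi)/2$, we may assume $\xi=1/2$. Add a comma and a semicolon to the alphabet. A comma closes a word, and a semicolon closes a list of words. Unfinished words and lists are ignored.

The new automaton tosses one fair coin and runs the old automaton independently on every word. On heads, it accepts if some list has all its words accepted. On tails, it accepts if no list has all its words rejected. Let $p_l$ and $q_l$ be the probabilities that all words of the $l$th list are accepted and rejected, respectively. The new acceptance probability is
\begin{align}
\frac12\Bigl(1-\prod_l(1-p_l)\Bigr)+\frac12\prod_l(1-q_l).\label{eq:amp}
\end{align}
If the old automaton never exceeds $1/2$, then $p_l\leq q_l$, and \eqref{eq:amp} is at most $1/2$. If it exceeds $1/2$ on $w$, take $2^j$ lists with $j$ copies of $w$ each. Then \eqref{eq:amp} tends to $1$ as $j\to\infty$. Finally, run $\log J$ independent copies of the new automaton, and accept if all of them accept.
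\end{IEEEproof}

\subsection{Construction of the Source}
Fix a power of two $J$ with $\sqrt{2/J}\leq\eta/2$, and take an automaton over $\Sigma$ as in Lemma~\ref{lem:pfa}. Let $\cA$ be the disjoint union of $\Sigma$ and $\{0,1,\dots,J\}$, and call the letters $0,\dots,J$ \emph{terminators}. Put $\tau=(J+1)/|\cA|$ and $p=1/(J+1)$.

\emph{Step 1: One sequence.}
Let $(U_t)_{t\in\mathbb Z}$ be i.i.d.\ and uniform on $\cA$. It splits into \emph{blocks} $wg$, where $w\in\Sigma^*$ and $g$ is a terminator. Run the automaton afresh on the word $w$ of each block. The \emph{verdict} is $0$ if it accepts, and is uniform on $\{1,\dots,J\}$ otherwise. Call the block \emph{matched} if $g$ equals the verdict. Given $U$, the blocks are matched independently, with probabilities
\begin{align}
c(w0)=\acc(w),\qquad c(wg)=\frac{1-\acc(w)}J\quad(g\neq0).\label{eq:c}
\end{align}

The letter $g$ is uniform and independent of $w$, the run, and the verdict. So a block is matched with probability $p$, independently of these three. We may therefore draw a \emph{flag}, matched or unmatched, when the block begins. This gives a finite Markov chain that emits $U$ by the following moves.
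\begin{itemize}
\item With probability $1-\tau$, emit a uniform letter of $\Sigma$ and update the automaton.
\item With probability $\tau$, draw the verdict. Emit it if the flag is matched, and emit a uniformly chosen different terminator otherwise. Reset the automaton to $u_0$, and draw a new flag, which is matched with probability $p$.
\end{itemize}

\emph{Step 2: Two sequences.}
We couple two copies of this chain, emitting $U$ and $U'$, so that they always have the same flag.
\begin{itemize}
\item If the flag is matched, the two copies make the same move.
\item If the flag is unmatched, then with probability $\tau p$ both copies end their blocks, drawing their terminators independently, and the new flag is matched. Otherwise they move independently, each conditioned on its flag remaining unmatched.
\end{itemize}
Both automata are reset when a matched block begins, so the first rule is well defined. Each copy by itself moves as in Step 1.

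Let $S_t$ consist of $U_t$, $U'_t$, the flag, and the two automaton states after move $t$. From every state, one move can produce a matched flag with both automata at $u_0$. A further move can then produce a fixed state of this kind that has a self-loop. Hence $(S_t)$ has a unique closed class, and this class is aperiodic. We take the stationary chain on it. For the same reason the chain of Step 1 has a unique stationary law. Thus each of $U$ and $U'$, together with its flags, has the law described in Step 1.

\emph{Step 3: Making the pair Markov.}
Fix a prime $q$ that is at least the number of possible values of $S_t$, so that $q\geq|\cA|$, and regard $S_t$ as an element of $\F_q$. Fix $L$ with $q^{-L/2}\leq\eta/2$ and $(L-1)/(L+1)\geq1-\eta$. Let $\xi_t,\xi_t'\in\F_q^L$ and $\beta_t\in\F_q$ be uniform, and independent of one another and of $S$. Define
\begin{align}
\beta_t'=S_t-\beta_t-\langle\xi_t,\xi'_t\rangle,\qquad X_t=(U_t,\xi_t,\beta_t),\qquad Y_t=(U'_t,\xi'_t,\beta'_t).
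\end{align}
The pair $(X_t,Y_t)$ determines $S_t$. It is therefore an irreducible aperiodic Markov chain on its support, with rational transition probabilities computable from the automaton. Given $S$, each of the sequences $(\xi_t,\beta_t)$ and $(\xi'_t,\beta'_t)$ is i.i.d.\ and uniform. So $(X,Y)$ is a uniform Markov pair on $\cX=\cA\times\F_q^{L+1}$, an alphabet that depends only on $\eta$.

The entropy rate of $S$ is at most $\log q$, so $(2L+1)\log q\leq H\leq(2L+2)\log q$. Hence
\begin{align}
H(X|Y)=H-\log|\cX|\geq(L-1)\log q\geq(1-\eta)H/2.
\end{align}
It remains to show that cases (i) and (ii) of Lemma~\ref{lem:pfa} imply cases (a) and (b) of the theorem.

\subsection{Case (i) Implies Case (a)}
Choose $w$ with $\acc(w)\geq1-\gamma/2$ and $|\cA|^{-|w|}\leq\gamma/2$. Let $A_n$ be the event that $U_1,\dots,U_n$ contains a terminator followed immediately by $w0$. Define $B_n$ in the same way from $U'$. Then $\Pr(A_n)=\Pr(B_n)$, and this probability increases from $0$ to $1$ in steps of at most $\gamma/2$. Choose $n$ with $z-\gamma/2\leq\Pr(A_n)\leq z$.

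By \eqref{eq:c}, given $A_n$, the first such block $w0$ is matched with probability $\acc(w)$. If it is matched, then $U'$ has the same block in the same place, also preceded by a terminator. Hence $\Pr(A_n\setminus B_n)\leq\gamma/2$, and $\Pr(A_n\cap B_n)\geq z-\gamma$.

\subsection{Case (ii) Implies Case (b)}
Let $A$ be an $X$-event and $B$ a $Y$-event, both of length $n$. Put $f=\Pr(A|S)$ and $f'=\Pr(B|S)$. Then $f$ is a function of $U_1,\dots,U_n$, and $f'$ is a function of $U'_1,\dots,U'_n$. We have
\begin{align}
\Cov(\one_A,\one_B)=\Ex\bigl[\Cov(\one_A,\one_B|S)\bigr]+\Cov(f,f').\label{eq:cov}
\end{align}

\emph{The first term.}
Fix $S_t=s$ and a nontrivial additive character $\chi$ of $\F_q$. The expectation of
\[
\chi(\langle v,\xi_t\rangle+b\beta_t)\,\chi(\langle v',\xi'_t\rangle+b'\beta'_t)
\]
vanishes unless $b=b'$. For $b=b'=0$ it vanishes unless $v=v'=0$. For $b=b'\neq0$ it equals $q^{-L}\chi(bs+\langle v,v'\rangle/b)$. As a matrix indexed by $(v,v')$, this is $q^{-L/2}$ times a unitary matrix.

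So, given $S_t$, the maximal correlation of $(\xi_t,\beta_t)$ and $(\xi'_t,\beta'_t)$ is $q^{-L/2}$. Given $S$, these pairs and the seeds are independent. The maximal correlation of a sequence of independent pairs is the largest of the individual ones \cite{Wit}. The first term of \eqref{eq:cov} thus has absolute value at most $q^{-L/2}\leq\eta/2$.

\emph{The second term.}
Let $Z_t=U_t$ if $t$ lies in a matched block, and let $Z_t$ be an erasure otherwise. The sequence $Z$ determines the flags. In each maximal unmatched stretch, both automata start at $u_0$, and the probability $\tau p$ of ending the stretch does not depend on their states. Hence $U$ and $U'$ are conditionally independent given $Z$. It follows that $\Cov(f,f')=\Cov(f,G)$, where $G=\Ex[f'|Z]\in[0,1]$.

In case (ii), all probabilities in \eqref{eq:c} are at most $1/J$. We can therefore generate $(U,Z)$ as follows. Independently of $U$, \emph{mark} each time with probability $1/J$, and attach to each time a uniform variable in $[0,1]$, all independently. Let $\Xi$ denote these data. A block $wg$ is matched if the terminator preceding it is marked and carries a variable that is at most $Jc(wg)$.

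Call $t$ \emph{exposed} if $t$ is marked or the last terminator before $t$ is marked. This event is determined by $\Xi$ and $(U_s)_{s<t}$, and
\begin{align}
\Pr\{t\text{ is exposed}\mid U\}\leq2/J.\label{eq:exposed}
\end{align}
Suppose that $t$ is not exposed. Then, whatever the value of $U_t$, the blocks containing $t$ and $t+1$ follow unmarked terminators and are erased. So changing $U_t$ does not change $Z$.

Let $\Delta_t$ and $\Delta'_t$ be the martingale differences of $f$ and $G$ for the filtration $\sigma(\Xi,(U_s)_{s\leq t})$. The letters $U_t$ are independent, so the last observation shows that $\Delta'_t=0$ unless $t$ is exposed. Also, $\Delta_t$ is a function of $U$, and $f-\Ex[f]=\sum_{t=1}^n\Delta_t$. By the Cauchy--Schwarz inequality and \eqref{eq:exposed},
\begin{align}
|\Cov(f,G)|&=\Bigl|\sum_{t=1}^n\Ex\bigl[\Delta_t\one\{t\text{ is exposed}\}\Delta'_t\bigr]\Bigr|\\
&\leq\Bigl(\frac2J\sum_{t=1}^n\Ex[\Delta_t^2]\Bigr)^{1/2}\Bigl(\sum_{t=1}^n\Ex[(\Delta'_t)^2]\Bigr)^{1/2}\leq\sqrt{2/J}\leq\eta/2.
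\end{align}
Together with \eqref{eq:cov}, this gives (b).\qed

\section{Proof of Theorem \ref{thm:markov}}\label{app:markov}
Choose $\eta<\min\{1/4,1-\varepsilon\}$ with $(1-\eta)\sqrt{1-\varepsilon-\eta}\geq\sqrt{1-\varepsilon}-\delta$. We show that each case of Theorem~\ref{thm:agree} implies the corresponding case of Theorem~\ref{thm:markov}. Put $h=H(X|Y)=H(Y|X)>0$.

Applying Markov's inequality to $f_1$, $f_2$, and $f_1+f_2$ in \eqref{eq:gen1} gives $\cR^\varepsilon\subseteq(1-\varepsilon)\cS$. In case (a), take $z=1-\varepsilon$ and $r\in\cS$. The rule $(r_1\one_A,r_2\one_B)$ has mean at most $(1-\varepsilon)r$ and succeeds with probability at least $1-\varepsilon-\gamma$. Since $\gamma$ is arbitrary, $(1-\varepsilon)r\in\cR^\varepsilon$.

In case (b), let $R\in\cR^\varepsilon$. Success requires both $A=\{f_1\geq h\}$ and $B=\{f_2\geq h\}$. Therefore $1-\varepsilon\leq P^*(R)\leq R_1R_2/h^2+\eta$, and
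\begin{align}
R_1+R_2\geq2\sqrt{R_1R_2}\geq2h\sqrt{1-\varepsilon-\eta}\geq(\sqrt{1-\varepsilon}-\delta)H.
\end{align}
\qed

\section{A Lemma on Coordination from Memoryless Sources}\label{app:coord}
A \emph{coordination problem} consists of random variables $V=(V_1,\dots,V_m)$, which are functions of finitely many fair bits, and a set $\cC\subseteq\{0,1\}^m$. In a \emph{strategy}, party $i$ computes a bit $b_i$ from a private seed and $V_i^n$, where $V^n$ consists of $n$ independent copies of $V$. Let
\[
\mu(\alpha)\eqtri(\tfrac12+\alpha,\tfrac12,\dots,\tfrac12),\qquad0\leq\alpha\leq\tfrac14.
\]
Call $\alpha$ \emph{feasible} if some sequence of strategies has $\Pr\{b\in\cC\}\to1$ and $\Ex[b]\to\mu(\alpha)$.

\begin{lemma}\label{lem:coord}
No algorithm separates the following cases:
\begin{enumerate}
\item[(i)] some deterministic strategy has $\Pr\{b\in\cC\}=1$ and $\Ex[b]=\mu(\alpha)$ for an $\alpha\in(0,1/4)$;
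\item[(ii)] no $\alpha\in(0,1/4)$ is feasible.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use two facts about groups. First, given a finite presentation and a word $w$, it is undecidable whether $w$ has a nontrivial image in some finite quotient \cite{Slob}; see also \cite{BW}. Second, a nontrivial element of a finitely generated group of real matrices has a nontrivial image in some finite quotient \cite{Malcev}.

By adding generators, we may assume that $w$ and the identity $e$ are generators and that every relation has the form $rs=t$. We may also assume that, for each generator $s$, the relations include $es=s$, $se=s$, and $ss'=e$ for some generator $s'$.

\emph{Step 1: A system of constraints.}
The source consists of six fair bits. Its $n$ samples form independent uniform vectors $x_1,x_2,x_3,x_1',x_2',x_3'\in\F_2^n$. We identify a party with the event that it outputs $1$. There are three kinds of parties.
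\begin{itemize}
\item For each generator $s$ and $1\leq i<j\leq3$, the party $Q^s_{ij}$ observes $(x_i,x_j)$.
\item For each $Q=Q^s_{ij}$ and $l\in\{i,j\}$, the \emph{twin} $Q^{(l)}$ observes the same pair with $x_l$ replaced by $x'_l$.
\item For $l=1,2,3$, the party $K_l$ observes $x_l+x_l'$.
\end{itemize}
We impose three conditions.
\begin{enumerate}
\item[(C1)] For each relation $rs=t$, any two of $Q^r_{12},Q^s_{23},Q^t_{13}$ imply the third.
\item[(C2)] $Q\cap Q^{(l)}\subseteq K_l$ for each twin.
\item[(C3)] All parties have the same probability, and $\Pr(Q\cap Q^{(l)})=\Pr(K_1\cap K_2)$ for each twin.
\end{enumerate}
Let $D=Q^w_{13}\setminus Q^e_{13}$.

Suppose that $w$ is nontrivial in a finite quotient, and let $s\mapsto M_s$ be the regular representation of that quotient on $\F_2^n$. Take $Q^s_{ij}=\{x_i=M_sx_j\}$, use the same rule for its twins, and take $K_l=\{x_l=x_l'\}$. Then (C1)--(C3) hold and $0<\Pr(D)<1/2$.

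\emph{Step 2: From strategies to a finite quotient.}
Conversely, consider a sequence of strategies in which (C1) and (C2) fail with vanishing probability, (C3) holds in the limit, and $\Pr(D)$ has a positive limit. Passing to a subsequence, let $a>0$ be the common limiting probability of the parties.

Let $y$ be the vector that $Q$ and $Q^{(l)}$ both observe. Put $\rho=\Pr(Q|y)$ and $\rho'=\Pr(Q^{(l)}|y)$. The two events are independent given $y$. The event $K_l$ is independent of $(Q,y)$, and also of $(Q^{(l)},y)$. By (C2) and (C3),
\begin{align}
a^2+o(1)=\Ex[\rho\rho']\leq a\,\Ex[\min\{\rho,\rho'\}]+o(1).
\end{align}
Both $\rho$ and $\rho'$ have mean $a+o(1)$, so $\Ex|\rho-\rho'|\to0$. Hence $\Ex[\rho^2]\to a^2$, that is,
\begin{align}
\Pr(Q|y)\to a\quad\text{in }L^2,\text{ for either argument }y\text{ of }Q.\label{eq:reg}
\end{align}

Let $q^s_{ij}=\Pr(Q^s_{ij}|x_i,x_j)$, and let $T^s_{ij}\colon L^2(x_j)\to L^2(x_i)$ be the operator with kernel $q^s_{ij}/a$. These operators have bounded Hilbert--Schmidt norms. Write $\approx$ when the Hilbert--Schmidt norm of a difference tends to zero. We claim that, for each relation $rs=t$,
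\begin{align}
T^r_{12}T^s_{23}\approx T^t_{13},\qquad(T^r_{12})^*T^t_{13}\approx T^s_{23},\qquad T^t_{13}(T^s_{23})^*\approx T^r_{12}.\label{eq:ops}
\end{align}
Let $\kappa(x_1,x_3)=\Ex_{x_2}[q^r_{12}q^s_{23}]$. By \eqref{eq:reg}, $\Ex[\kappa]\to a^2$ and $\Ex[(\kappa-a)^+]\to0$. By (C1), $\Ex[\kappa(1-q^t_{13})]\to0$. Moreover,
\[
\kappa-aq^t_{13}\leq\kappa(1-q^t_{13})+(\kappa-a)^+.
\]
The left side is bounded, and both its mean and the mean of its positive part tend to zero. So it tends to zero in $L^2$. This proves the first relation in \eqref{eq:ops}. The other two follow by permuting the roles of $x_1,x_2,x_3$.

Define $N_s=T^s_{12}(T^e_{12})^*$. Applying \eqref{eq:ops} to $se=s$ and $ee=e$ gives $N_s\approx T^s_{13}(T^e_{13})^*$. Applying it to $es=s$ and to a relation $rs=t$ gives
\begin{align}
N_rT^s_{13}\approx T^r_{12}T^s_{23}\approx T^t_{13},\qquad\text{and hence}\qquad N_rN_s\approx N_t.\label{eq:hom}
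\end{align}
In particular, $N_e$ is positive semidefinite and $N_e^2\approx N_e$. So $N_e\approx\Pi$, where $\Pi$ is its spectral projection for the eigenvalues that are at least $1/2$. The rank of $\Pi$ is bounded, and $N_s\approx\Pi N_s\Pi$ by \eqref{eq:hom}.

Along a subsequence the rank is constant, and the matrices of $\Pi N_s\Pi$ in orthonormal bases of the range of $\Pi$ converge to matrices $M_s$. These satisfy all the relations, and $M_e=I$. They therefore define a representation of the group.

Suppose that $M_w=I$. Then $N_w\approx N_e$, and \eqref{eq:hom} gives $T^w_{13}\approx T^e_{13}$. With $\kappa$ taken for the relation $ee=e$, we obtain
\[
\Pr(D)=\Ex[q^w_{13}(1-q^e_{13})]=a^{-1}\Ex[\kappa(1-q^e_{13})]+o(1)\to0,
\]
a contradiction. Thus $M_w\neq I$, and $w$ is nontrivial in a finite quotient.

\emph{Step 3: Prescribing the means.}
Give each party a fresh fair source bit, and replace it by two parties with this enlarged observation. The old output is read as the modulo-two sum of the two new outputs. Any old deterministic strategy can be realized with both new outputs unbiased, by using the fresh bit as a mask. Conversely, a new strategy defines an old one with private seeds.

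Condition (C3) is a list of equalities $\Pr(E)=\Pr(E')$ between events determined by the outputs. For each such pair $(E,E')$, and also for the pair $(D,\emptyset)$, add a fresh source bit and two parties. The first observes only this bit and outputs $c$. The second observes everything, and is required to output $\one_E$ if $c=1$ and $1-\one_{E'}$ if $c=0$. The bit $c$ is independent of $E$ and $E'$. So, when $c$ is unbiased, the second output has mean $(1+\Pr(E)-\Pr(E'))/2$.

Let party $1$ be the second party of the pair $(D,\emptyset)$. Let $\cC$ be the set of output patterns that satisfy (C1), (C2), and the new requirements. By Steps 1 and 2, case (i) holds if $w$ is nontrivial in a finite quotient, and case (ii) holds otherwise.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:iid}}\label{app:iid}
From a coordination problem we construct an i.i.d.\ source, a rational $\varepsilon$, and an affine family $R(\alpha)$ of rate vectors with rational coefficients. We show that $R(\alpha)\in\cR^\varepsilon$ for the $\alpha$ of case (i) of Lemma~\ref{lem:coord}, and that $R(\alpha)\in\cR^\varepsilon$ implies that $\alpha$ is feasible. An algorithm for the segment between $R(0)$ and $R(1/4)$ would then contradict the lemma.

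\subsection{Construction of the Source}
There are $2m$ \emph{main encoders} $e=(i,c)$, where $1\leq i\leq m$ and $c\in\{0,1\}$. Their rates are $R_{(i,1)}=\mu_i(\alpha)$ and $R_{(i,0)}=1-\mu_i(\alpha)$. A \emph{test} is a set of main encoders from the following list:
\begin{itemize}
\item the singletons $\{e\}$;
\item the pairs $\{(i,0),(i,1)\}$;
\item the sets $\{(i,1-b_i):1\leq i\leq m\}$ for $b\notin\cC$.
\end{itemize}
Let $T$ be the number of tests. Put $c_t=R_e$ if $t$ is the singleton test $\{e\}$, and $c_t=1$ for the other tests. Then $c_t\geq1/4$ and $\sum_tc_t=T-m$. Define
\begin{align}
G=1536T^2,\qquad D=G+m,\qquad p=\frac1{64TG^2},\qquad\varepsilon=(1-p)^T+mp(1-p)^{T-1}.
\end{align}
For each test there is a further encoder, its \emph{selector}, with rate $pG$.

Take a set of $D$ \emph{indices} that includes the $T$ tests. A main encoder \emph{owns} the tests that contain it. The selector of $t$ owns every index except $t$. In each source letter, each of these encoders observes its own independent fair bit for every index that it owns. The main encoder $(i,c)$ also observes $V_i$. One last encoder observes $V$ and all modulo-two sums of two bits with the same index. Its rate $R_0$ is a positive integer that is at least its entropy.

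Given the last observation, bits with the same index determine one another. So, for a set $S$ of main encoders and selectors, $H(X_S|X_{S^c})$ is the number of indices whose owners all lie in $S$. When the last encoder uses the rate $R_0$, the constraints for the sets containing it follow from these by the chain rule. Hence success implies the following condition, and is equivalent to it when the last encoder uses $R_0$:
\begin{align}
\text{for each set $I$ of indices, the encoders owning an index in $I$ have total rate at least $|I|$.}\label{eq:hall}
\end{align}

For independent events with probabilities $p_1,\dots,p_T$, let $\pi_t$ be the probability that only the $t$th occurs, and put
\begin{align}
\Psi(p_1,\dots,p_T)\eqtri\Pr\{\text{at least two occur}\}+\sum_t\pi_tc_t.
\end{align}
Then $\Psi(p,\dots,p)=1-\varepsilon$. The partial derivative in $p_t$ is an average of numbers in $[0,1]$, and this number is $c_t$ when no other event occurs. So all partial derivatives lie in $[1/8,1]$ on $[0,2p]^T$.

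\subsection{Direct Part}
Take a strategy as in case (i), and let $f_{(i,c)}=\one\{b_i=c\}$. Exactly $m$ main encoders are then active, that is, have rate $1$. Let the last encoder use $R_0$. Let each selector independently use the rate $G$ with probability $p$, and $0$ otherwise.

Suppose that an active selector owns an index in $I$. If $j$ active main encoders own no index in $I$, then their singleton tests lie outside $I$. Thus $|I|\leq D-j=G+(m-j)$, and \eqref{eq:hall} holds for $I$.

So the rule succeeds whenever at least two selectors are active. If only the selector of $t$ is active, only $I=\{t\}$ remains to be checked, and it passes with probability $c_t$. The success probability is $\Psi(p,\dots,p)=1-\varepsilon$.

\subsection{Converse Part}
Take any rule with means at most $R(\alpha)$. Let $g_t$ be the rate used by the selector of $t$. The $g_t$ are independent of one another and of the main encoders. Put $F=\sum_ef_e$ and $F_t=\sum_{e\in t}f_e$. By \eqref{eq:hall}, success implies
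\begin{align}
\sum_tg_t\geq D-T,\qquad F+\sum_tg_t\geq D,\qquad F_t+\sum_{t'\neq t}g_{t'}\geq1\ \text{ for all }t.\label{eq:nec}
\end{align}
Call a selector \emph{on} if $g_t\geq D-T-1$, and \emph{off} otherwise. Let $p_t$ be the probability that it is on, let $L_t=\Ex[g_t\one\{\text{off}\}]$, and let $L=\sum_tL_t$. Then $p_t\leq2p$ and $L\leq TpG$.

\emph{No selector is on.}
If the rule succeeds, the first inequality in \eqref{eq:nec} shows that the largest $g_t$ and the sum of the others are both at least $1$. So $\sum_{t<t'}g_tg_{t'}\geq1$. By Markov's inequality, success with no selector on has probability at most $L^2$.

\emph{Only the selector of $t$ is on.}
Condition on this event; if $p_t=0$, condition on the others being off and set $g_t=G$. Put $y=\sum_{t'\neq t}g_{t'}$ and $x=(G-g_t)^+$. Then $\Ex[y]\leq2L$ and $x\leq T$. Let $P_t$ be the conditional success probability, and let $Q_t=\Pr\{F_t+y\geq1\}$. We have
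\begin{align}
P_t\leq Q_t\leq c_t+2L,
\end{align}
where for a singleton test we used $\one\{f_e+y\geq1\}\leq f_e+y$. Define $\sigma_t=c_t+2L-P_t\in[0,2]$ and $\sigma=\sum_t\sigma_t$.

For a pair test, $\Ex[(1-F_t)^+]\leq1-Q_t+\Ex[y]\leq\sigma_t$. Summing over the pairs gives $\Ex[(m-F)^+]\leq\sigma$. Since $\Ex[F]\leq m$, we also have $\Ex[(F-m)^+]\leq\sigma$.

Now let $t$ be any test, and put $x_t=\Ex[x]$. By \eqref{eq:nec}, success implies $x\leq(F-m)^++y$. The event $\{F_t+y\geq1\}$ contains success and is independent of $x$. Hence
\[
Q_tx_t\leq\sigma+2L+T(Q_t-P_t)\leq\sigma+2L+T\sigma_t.
\]
Since $Q_t+\sigma_t\geq c_t\geq1/4$ and $x_t\leq T$, it follows that
\begin{align}
x_t\leq4(\sigma+2L+2T\sigma_t)\leq12T(\sigma+L).\label{eq:xt}
\end{align}

\emph{Combining the cases.}
The rate constraint of a selector gives $pG\geq p_t(G-x_t)+L_t$, that is,
\[
d_t\eqtri p-p_t+p_tx_t/G\geq L_t/G.
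\]
Put $d=\sum_td_t$, so that $L\leq Gd$. By \eqref{eq:xt} and the bounds on the derivatives of $\Psi$,
\begin{align}
\Psi(p_1,\dots,p_T)\leq1-\varepsilon+\sum_t\frac{p_tx_t}G-\frac d8\leq1-\varepsilon+\frac{p(\sigma+L)}{64}-\frac d8.
\end{align}
Also, $\pi_t\geq p_t/32\geq(p-d_t)/32$, so $\sum_t\pi_t\sigma_t\geq p\sigma/32-d/16$. The success probability is therefore at most
\begin{align}
L^2+\Psi(p_1,\dots,p_T)+\sum_t\pi_t(2L-\sigma_t)
&\leq1-\varepsilon+L\Bigl(L+4Tp+\frac p{64}\Bigr)-\frac{p\sigma}{64}-\frac d{16}\\
&\leq1-\varepsilon-\frac{p\sigma}{64}-\frac d{32}.\label{eq:final}
\end{align}
The last step uses $L+4Tp+p/64\leq2TpG=1/(32G)$.

Suppose that $R(\alpha)\in\cR^\varepsilon$. By \eqref{eq:gen1} and \eqref{eq:final}, there is a sequence of rules with $\sigma\to0$ and $L\to0$. Choose $\gamma\to0$ so slowly that $L/\gamma\to0$. Then $\Pr\{F_t\geq1-\gamma\}\geq c_t-o(1)$ for every test.

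Put $\tilde b_e=\one\{f_e\geq1-\gamma\}$. The singleton tests and $\Ex[f_e]\leq R_e$ give $\Ex[\tilde b_e]\to R_e$ and $\Ex|f_e-\tilde b_e|\to0$. So each of the other tests contains an $e$ with $\tilde b_e=1$, with probability tending to one. For a pair, the two means sum to $1+o(1)$, so $\tilde b_{(i,0)}=1-\tilde b_{(i,1)}$ with probability tending to one.

Thus $b_i=\tilde b_{(i,1)}$ satisfies $\Pr\{b\in\cC\}\to1$ and $\Ex[b]\to\mu(\alpha)$. The fair bits of the main encoders are independent, so they count as private seeds. Hence $\alpha$ is feasible.\qed

\section{Proof of Theorem \ref{thm:mix}}\label{app:mix}
We follow the plan stated at the start of Appendix~\ref{app:iid}, now with two encoders and the given $\varepsilon$.

\subsection{The Components}
Let $V$ be a function of $h_0$ fair bits. Let $h\geq2h_0$ be an integer to be fixed below, and measure rates in units of $h$ bits. A source letter consists of a \emph{label}, which is constant within a component, and a uniform string of $h$ bits.

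Encoder 1 has the labels $A_c$ $(c\in\cC)$ and $B_i$ $(1\leq i\leq m)$. Encoder 2 has the labels $C_{i0}$ and $C_{i1}$. The first $h_0$ bits of the string determine a sample of $V$ under $A_c$, and a sample of $V_i$ under $B_i$, $C_{i0}$, and $C_{i1}$. We use four kinds of i.i.d.\ components.
\begin{itemize}
\item \emph{Solo:} one encoder has a label, and the other observes a constant.
\item \emph{Linked:} the two strings come from the same sample of $V$, and are independent given that sample.
\item \emph{Independent:} the two strings are independent.
\item \emph{Identical:} the two strings are equal.
\end{itemize}
A solo component succeeds if and only if its labeled encoder uses a rate of at least $1$. An identical component succeeds if and only if $f_1+f_2\geq1$. In the other two kinds the mutual information is at most $h_0\leq h/2$. There, $f_1,f_2\geq1/2$ is necessary for success and $f_1,f_2\geq1$ is sufficient.

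Write $f_v$ for the rate used under the label $v$. For a $\{0,1\}$-valued rule, we denote this bit by the label itself. Define
\begin{align}
\nu&\eqtri\sum_i\Pr\{B_i\neq C_{i1}\}+\sum_i\Pr\{B_i=C_{i0}\}+\sum_{c,i}\Pr\{A_c=1,\ C_{ic_i}=0\},\\
\Phi&\eqtri\sum_c\Ex[A_c]+\sum_{i\geq2}\Ex[B_i]\,\Ex[C_{i0}]-K\nu,\qquad K\eqtri|\cC|+2.
\end{align}
The second sum in $\nu$ refers to identical strings, and the other two to linked strings.

Realize all labels together, with $B_i$ and $C_{i0}$ sharing a string and the strings otherwise independent given $V$. Outside an event of probability at most $\nu$, the equality $A_c=1$ implies $(B_1,\dots,B_m)=c$. So $\sum_c\Ex[A_c]\leq1+|\cC|\nu$. Also $\Ex[C_{i0}]\leq1-\Ex[B_i]+\Pr\{B_i=C_{i0}\}$. With $\Phi_0=1+(m-1)/4$, we obtain
\begin{align}
\Phi\leq\Phi_0-\nu-\sum_{i\geq2}\bigl(\Ex[B_i]-\tfrac12\bigr)^2.\label{eq:phi}
\end{align}
Suppose that $\Phi\to\Phi_0$ along a sequence of rules. Then $\nu\to0$, $\Ex[B_i]\to1/2$ for $i\geq2$, and $\sum_c\Ex[A_c]\to1$. Consequently $\Pr\{(B_1,\dots,B_m)\in\cC\}\to1$.

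\subsection{The Weights}
For bits $B$ and $C$, we have $\one\{B\neq C\}=B+C-2BC$ and $\one\{B=C\}=1+B+C-2\max\{B,C\}$. So, for $\{0,1\}$-valued rules,
\begin{align}
\Phi+Km=\sum_\theta\kappa_\theta\Pr\nolimits_\theta\{\text{success}\}+\sum_v\lambda_v\Ex[f_v].
\end{align}
Here $\theta$ ranges over the following components:
\begin{itemize}
\item linked $(B_i,C_{i1})$ and identical $(B_i,C_{i0})$, with $\kappa_\theta=2K$;
\item linked $(A_c,C_{ic_i})$, with $\kappa_\theta=K$;
\item independent $(B_i,C_{i0})$ for $i\geq2$, with $\kappa_\theta=1$.
\end{itemize}
The coefficient $\lambda_v$ is $1-Km$ for $A_c$, $-2K$ for $B_i$, and $-K$ for $C_{i0}$ and $C_{i1}$.

Let $k_v$ be the sum of the $\kappa_\theta$ over the components that use the label $v$, and put $n_v=\lambda_v+k_v$. Each $n_v$ is a positive integer, and $n_{A_c}=1$. Fix an integer $N>1+2\max_vk_v$, and let $h$ be a multiple of $N-1$. Give each component above the weight $\kappa_\theta$, and give the solo component of $v$ the weight $Nn_v-k_v$. The label $v$ then has total weight $Nn_v$.

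Multiply all these weights by a small rational $\zeta>0$, so that their sum is at most $\min\{\varepsilon,1-\varepsilon\}$. Give the remaining probability to a \emph{neutral} component. In it, encoder 1 observes a constant, and encoder 2 observes a new label and $hN/(N-1)$ fair bits. This defines the mixture.

For an arbitrary rule, put
\begin{align}
\cL\eqtri\Pr\{\text{success}\}-\frac{N-1}N\,\Ex[f_1+f_2].
\end{align}
By Markov's inequality the neutral component contributes at most $0$ to $\cL$. It contributes exactly $0$ if encoder 1 uses the rate $0$ there and encoder 2 mixes the rates $0$ and $N/(N-1)$ in any proportion. For a rule that is $\{0,1\}$-valued on the other labels and zero on constant observations, the other components contribute $\zeta(\Phi+Km)$.

Now round an arbitrary rule. Use the rate $0$ on constant observations, and replace each $f_v$ by $\tilde f_v=\one\{f_v\geq1\}$, leaving the neutral label unchanged. A success is lost only if one of the rates involved lies in $[1/2,1)$, and $\Pr\{1/2\leq f_v<1\}\leq2\Ex[f_v-\tilde f_v]$. Hence rounding increases $\cL$ by at least
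\begin{align}
\zeta\sum_v\bigl((N-1)n_v-2k_v\bigr)\Ex[f_v-\tilde f_v],\label{eq:round}
\end{align}
where every coefficient is positive. By \eqref{eq:phi}, every rule satisfies $\cL\leq\cL_0\eqtri\zeta(\Phi_0+Km)$.

\subsection{The Segment}
Define
\begin{align}
R_1(\alpha)=\zeta N\Bigl(1+\sum_in_{B_i}\mu_i(\alpha)\Bigr),\qquad R_2(\alpha)=\frac N{N-1}(1-\varepsilon-\cL_0)-R_1(\alpha).
\end{align}
We take $\zeta$ so small that both are positive for $0\leq\alpha\leq1/4$.

Given a strategy as in case (i) of Lemma~\ref{lem:coord}, let $B_i=C_{i1}=b_i$, $C_{i0}=1-b_i$, and $A_c=\one\{b=c\}$. Then $\Phi=\Phi_0$ and $\Ex[f_1]=R_1(\alpha)$. Choose the proportion in the neutral component so that the success probability is exactly $1-\varepsilon$. This is possible by the bound on the total weight of the other components. Since $\cL=\cL_0$, we get $\Ex[f_2]=R_2(\alpha)$. So $R(\alpha)\in\cR^\varepsilon$.

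Conversely, let $R(\alpha)\in\cR^\varepsilon$. By \eqref{eq:gen1} there are rules with means at most $R(\alpha)$ and success probability at least $1-\varepsilon-o(1)$. Since $\cL\leq\cL_0$, this forces $\cL\to\cL_0$ and $\Ex[f_1]\to R_1(\alpha)$. By \eqref{eq:round}, rounding changes the means by $o(1)$, and the rounded rules have $\Phi\to\Phi_0$. The conclusions after \eqref{eq:phi} therefore apply, and $\Ex[f_1]\to R_1(\alpha)$ gives $\Ex[B_1]\to1/2+\alpha$. Each $B_i$ is a privately randomized function of $V_i^n$. Hence $\alpha$ is feasible.\qed

\end{document}
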